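\documentclass[pre,twocolumn,amsmath,amssymb]{revtex4-2}

\usepackage{bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Maximal multistability with mate-finding Allee terms in replicator dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the linearly stable equilibria (sinks) of the replicator equation with $n$ strategies when each fitness is a pairwise payoff plus the mate-finding Allee term $x_i(1-x_i)/(x_i+a)$ proposed by Kuperman. With two strategies this model has at most one interior sink. We prove that, for every $a>0$ and $n\ge3$, the maximum over all payoff matrices lies between $2^{n-3}$ and $2^{n-1}$, and that the maximal number of sinks of any composition lies between $3^{n-3}$ and $3^n/2$. The examples use large, finely adjusted, asymmetric payoffs, and symmetric games never have two interior sinks. The base $2$ arises because the graph of the Allee term is a hyperbola. For a nonlinear self-term analytic on $[0,1]$, the maximal number of interior sinks is of order $2^n$ if the graph lies on a conic, and at least $5^{\lfloor(n-3)/2\rfloor}$ otherwise. The hyperbolic law corresponds to exponentially distributed search rates. If we allow arbitrarily small relative changes of this distribution and take $a$ small enough, three strategies can have arbitrarily many interior sinks, whereas two strategies have at most one for every distribution.
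\end{abstract}

\maketitle

\section{Introduction}

The replicator equation is the standard description of frequency-dependent selection~\cite{TaylorJonker1978,HofbauerSigmund1998}. When the fitness is linear, each face of the simplex contains at most one isolated equilibrium in its relative interior. Linear games, and the equivalent Lotka-Volterra systems, can have exponentially many stable states~\cite{Bomze2018,HongPego2021}, but any two of them differ in the list of surviving types. Alternative states with the same composition require a nonlinear fitness. Games among $d$ players provide one, and they have up to $(d-1)^{n-1}$ isolated interior equilibria for $n$ strategies~\cite{GokhaleTraulsen2010,Celik2026}. In that setting all the nonlinear coefficients are free parameters.

An Allee effect gives a much more constrained nonlinearity, namely one fixed function of the abundance of each type. Altieri and Biroli~\cite{AltieriBiroli2022} analyzed the phase with multiple equilibria of large Lotka-Volterra communities with such a term and random symmetric interactions. Dhiman and Poria~\cite{Dhiman2018} found several stable states in rock-paper-scissors with an Allee factor that multiplies the selection term. These works concern typical or particular interactions, and not the largest number of stable states that the nonlinearity allows.

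Our starting point is the model of Kuperman~\cite{Kuperman2026}, who derived from mate limitation and crowding at constant total density the fitness
\begin{equation}
f_i(\x)=\varphi(x_i)+(\mathsf A\x)_i,\qquad \varphi(u)=\frac{u(1-u)}{u+a},
\label{eq:allee}
\end{equation}
with $a>0$. For two strategies he obtained a complete classification: there are at most three interior equilibria, at most one of them is stable, and there are at most three stable states in total. For more strategies he studied the invasion exponents, the barycenter, and rock-paper-scissors. We know of no earlier extension of his count to $n\ge3$, and of no example of Eq.~\eqref{eq:allee} with two stable interior equilibria.

Here we determine how far that count extends, both in the number of strategies and in the form of the mate-finding law. Let $I_n$ and $S_n$ be the largest numbers of linearly stable equilibria in the interior and in the whole simplex, over all real payoff matrices. For every $a>0$ and $n\ge3$ we prove
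\begin{align}
2^{n-3}&\le I_n(\varphi)\le 2^{n-1},\label{eq:mainI}\\
3^{n-3}&\le S_n(\varphi)\le \tfrac12\,(3^n-2^n+1).\label{eq:mainS}
\end{align}
Both maxima are thus known up to constant factors. We also show that the order $2^n$ is the smallest that a nonlinear analytic self-term can give, and that it characterizes the terms whose graph lies on a conic.

After fixing the notation (Sec.~\ref{sec:model}), we obtain the upper bounds and show that symmetric games have at most one stable interior state (Sec.~\ref{sec:general}). Without symmetry this uniqueness already fails for three strategies (Sec.~\ref{sec:three}). We then construct the games that give the lower bounds (Sec.~\ref{sec:many}) and turn to other mate-finding laws (Sec.~\ref{sec:other}). Several of our tools come from elsewhere. The repeated folding of an interval is the usual way to produce many oscillations in a deep neural network~\cite{Montufar2014,Telgarsky2016}. Altenberg~\cite{Altenberg2010} used B\'ezout's theorem with one solution at infinity to bound the equilibria of selection-recombination models. The differential equation of the conics goes back to Monge and Halphen~\cite{Lascoux2006}.

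\section{Model}
\label{sec:model}

We consider the replicator equation on the simplex $\Delta^{n-1}$ with a general self-term $\psi$,
\begin{equation}
\dot x_i=x_i(f_i-\bar f),\qquad f_i=\psi(x_i)+(\mathsf A\x)_i,
\label{eq:rep}
\end{equation}
where $\bar f=\sum_jx_jf_j$. Unless we state otherwise, $\psi$ is real analytic in a neighborhood of $[0,1]$. We subtract a constant so that $\psi(0)=0$, and we call $\psi$ nonlinear if $\psi''\not\equiv0$.

An equilibrium is \emph{nondegenerate} if its Jacobian on the hyperplane $\sum_ix_i=1$ is invertible, and it is a \emph{sink} if all $n-1$ eigenvalues have negative real parts. On the boundary these eigenvalues include the invasion exponents of the absent strategies. We denote by $I_n(\psi)$ and $S_n(\psi)$ the suprema over $\mathsf A$ of the numbers of interior sinks and of all sinks. Any finite set of sinks survives a small change of $\mathsf A$, so each of our examples gives an open set of games.

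Since $\sum_ix_i=1$, we can choose the payoffs $(\mathsf A\x)_i$ to be arbitrary affine functions of $\x$. Consequently, $I_n$ and $S_n$ do not change if we add an affine function to $\psi$ or multiply it by a positive constant. The Allee term reads
\begin{equation}
\varphi(u)=1+a-u-\frac{k}{u+a},\qquad k=a(1+a),
\label{eq:hyp}
\end{equation}
and its graph is an arc of a hyperbola. Only the last term, which comes from mate limitation, matters for our counts. The shared-crowding term of Ref.~\cite{Kuperman2026} is
\begin{equation}
\Phi(u)=\frac{(1-\rho)u+\kappa\rho\,u(1-u)}{u+a/\rho},
\end{equation}
with $0<\rho\le1$ and $0\le\kappa\le1$. Unless it vanishes identically, it equals an affine function minus a positive multiple of $1/(u+a/\rho)$. Equations~\eqref{eq:mainI} and \eqref{eq:mainS} therefore hold for $\Phi$ as well.

\section{General properties}
\label{sec:general}

Let $\mathcal T=\{\mathbf v:\sum_iv_i=0\}$, and let $\mathbf h(\x)$ be the orthogonal projection of $\mathbf f(\x)$ on $\mathcal T$. Equation~\eqref{eq:rep} is equivalent to
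\begin{equation}
\dot\x=\mathsf C(\x)\,\mathbf h(\x),\qquad \mathsf C(\x)=\mathrm{diag}(\x)-\x\x^{\!\top}.
\label{eq:Ch}
\end{equation}
In the interior, $\mathsf C$ is symmetric and positive definite on $\mathcal T$. The interior equilibria are the zeros of $\mathbf h$, and their Jacobian is $\mathsf C\,D\mathbf h$.

\subsection{Symmetric games}
\label{sec:sym}

\emph{If $\mathsf A$ is symmetric and $\psi'$ is convex on $(0,1)$, there is at most one interior sink.} In this case $D\mathbf h$ is symmetric, and the Jacobian is similar to $\mathsf C^{1/2}D\mathbf h\,\mathsf C^{1/2}$. Hence $D\mathbf h$ is negative definite at a sink. Suppose that $\x$ and $\x+\mathbf v$ are distinct interior sinks. The function $g(s)=\mathbf v\cdot\mathbf f(\x+s\mathbf v)$ vanishes at $s=0$ and $s=1$. Its derivative,
\begin{equation}
g'(s)=\mathbf v^{\!\top}\mathsf A\mathbf v+\sum_iv_i^2\,\psi'(x_i+sv_i),
\end{equation}
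is convex and negative at both ends. It is then negative on $[0,1]$, which is a contradiction.

The argument uses $\psi$ only on $(0,1)$, and it applies to the Allee term because $\varphi'''>0$. Adding a constant to a column of $\mathsf A$ does not affect the dynamics, and in this way we can make any $2\times2$ matrix symmetric. This explains the uniqueness found in Ref.~\cite{Kuperman2026}.

\subsection{Upper bounds}
\label{sec:upper}

\emph{For $\psi=\varphi$ and any payoff matrix, there are at most $2^n-1$ nondegenerate interior equilibria. At most $2^{n-1}$ of them are sinks, and at most $2^{n-1}-1$ if $n$ is even. The whole simplex contains at most $(3^n-2^n+1)/2$ sinks.}

The reason is that Eq.~\eqref{eq:hyp} turns the equilibrium conditions into $n$ quadratic equations, and an index argument prevents about one half of the solutions from being stable (Appendix~\ref{app:count}). For $n=2$ the three bounds are $3$, $1$, and $3$, the exact values of Ref.~\cite{Kuperman2026}. For $n\ge3$ the first bound is attained whenever $a<1/[n(n-2)]$, which is the threshold $a_c(n)$ of that work. The same appendix shows that $I_n(\psi)\le2^n$ for every nonlinear $\psi$ whose graph lies on a conic.

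\subsection{Two time scales}
\label{sec:scales}

Our examples rely on a standard fact of singular perturbation theory~\cite{Kokotovic1986}, whose proof we recall in Appendix~\ref{app:scales}. Consider
\begin{equation}
\dot{\mathbf p}=\mathbf F(\mathbf p,\mathbf q,\mu),\qquad
\dot{\mathbf q}=\mu\,\mathbf G(\mathbf p,\mathbf q,\mu),
\label{eq:fs}
\end{equation}
where $\mathbf F$, $\mathbf G$, and their first derivatives in $(\mathbf p,\mathbf q)$ are continuous for $\mu\ge0$. Suppose that, for $\mu=0$, both functions vanish at a point where the matrices
\begin{equation}
\mathbf F_{\mathbf p}\qquad\text{and}\qquad
\mathbf G_{\mathbf q}-\mathbf G_{\mathbf p}\mathbf F_{\mathbf p}^{-1}\mathbf F_{\mathbf q}
\label{eq:red}
\end{equation}
have only eigenvalues with negative real parts. \emph{Then, for all small $\mu>0$, Eq.~\eqref{eq:fs} has a sink that tends to this point as $\mu\to0$.} The second matrix is the Jacobian of the reduced system, that is, of $\mathbf G$ restricted to $\mathbf F=\mathbf 0$.

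\section{Three strategies}
\label{sec:three}

\subsection{Reduction to a segment}
\label{sec:segment}

Take a compact segment $\x(s)=\x^0+s\mathbf v$ in the interior of $\Delta^2$, a vector $\bm\ell$ with $\sum_i\ell_i=0$, and two constants $d_0$ and $d_1$. We define
\begin{equation}
\begin{split}
H(s)&=\sum_i\ell_i\,\psi\big(x_i(s)\big)+d_0+d_1s,\\
W(s)&=\sum_i\frac{\ell_iv_i}{x_i(s)}.
\end{split}
\label{eq:HW}
\end{equation}
\emph{If $W$ does not vanish on the segment and $H$ has $M$ zeros with $H'/W<0$, then $I_3(\psi)\ge M$.}

To prove it, we write the line that contains the segment as $\mathbf w\cdot\x=0$. We choose a vector $\mathbf e$ orthogonal to $\bm\ell$ and not parallel to $\mathbf 1$, and a matrix $\mathsf A_0$ with $\bm\ell\cdot\mathsf A_0\x(s)=d_0+d_1s$. The game is
\begin{equation}
\mathsf A=\mathsf A_0-\mu^{-1}\mathbf e\,\mathbf w^{\!\top}.
\end{equation}
Since $W\ne0$, the functions $p=\mathbf w\cdot\x$ and $q=\sum_i\ell_i\ln x_i$ are local coordinates along the segment. They obey
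\begin{equation}
\begin{split}
\mu\dot p&=-(\mathbf w^{\!\top}\mathsf C\mathbf e)\,p+O(\mu),\\
\dot q&=\sum_i\ell_i\psi(x_i)+\bm\ell\cdot\mathsf A_0\x,
\end{split}
\end{equation}
which has the form \eqref{eq:fs} after a rescaling of time.

The vector $\mathsf C\mathbf e\in\mathcal T$ is nonzero, and the derivative of $q$ along it is $\bm\ell\cdot\mathbf e=0$. The derivative of $q$ along $\mathbf v$ is $W\ne0$, so these two vectors are not parallel. Therefore $\mathbf w^{\!\top}\mathsf C\mathbf e$ does not vanish on the segment, and we make it positive by choosing the sign of $\mathbf e$. On $p=0$ we have $\dot q=H$ and $\dd q/\dd s=W$. The reduced Jacobian at a zero of $H$ is then $H'/W$, and Sec.~\ref{sec:scales} gives the $M$ sinks.

\subsection{Two coexistence states}

\emph{For every $a>0$ we have $I_3(\varphi)\ge2$.} We take
\begin{equation}
\x^0=\Big(\eta,\frac{1-\eta}2,\frac{1-\eta}2\Big),\qquad \mathbf v=(1,L,-1-L),
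\end{equation}
and we set $c_i=v_i^2/(x_i^0+a)^3$ and $\bm\ell=(c_3-c_2,\,c_1-c_3,\,c_2-c_1)$. Then $H''(0)=-2k\sum_i\ell_ic_i=0$, and $\ell_1>0$ for $L>0$. At $\eta=0$ we have
\begin{equation}
H'''(0)=6k\sum_i\frac{\ell_ic_iv_i}{x_i^0+a}=-\frac{12kL^5}{(a+\frac12)^7}+O(L^4).
\end{equation}
We fix $L$ so large that this quantity is negative. For small $\eta>0$ it remains negative, and $W(0)=\ell_1/\eta+O(1)$ is positive. Finally, we choose $d_0$ and $d_1$ so that $H(0)=0$ and $H'(0)$ is small and positive. The function $H$ then has two zeros with negative slope, one on each side of $s=0$, within an interval where $W>0$.

The pitchfork of the two-strategy game is subcritical~\cite{Kuperman2026}. With a rare third strategy the reduced equation can have a supercritical one, and its two side branches are stable.

\section{Many strategies}
\label{sec:many}

In this section $\psi$ is nonlinear and $n\ge3$. The mechanism is the following. A strategy with strong self-limitation adjusts its frequency until its payoff compensates its self-term. The nonlinear quantity $\psi(x_j)$ then equals a \emph{linear} function of the frequencies, which we can include in the payoff of the next strategy. A sequence of such strategies evaluates the iterates of a folding map, and one slow strategy closes the loop.

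\subsection{Chains}
\label{sec:chains}

We fix $\epsilon>0$ such that $\epsilon|\psi'|<1$ on $[0,1]$, and we set $v_*=1/n-\epsilon\psi(1/n)>0$. For $0<v<v_*$ we define $u(v)\in(0,1/n)$ and $\sigma(v)$ by
\begin{equation}
u-\epsilon\psi(u)=v,\qquad \sigma=\psi(u).
\label{eq:sigma}
\end{equation}
For $v\le0$ we set $u(v)=0$ and $\sigma(v)=-v/\epsilon$. In both cases $u-\epsilon\sigma=v$. An input $v$ is \emph{admissible} if $v<v_*$ and $v\ne0$. Positive inputs will correspond to strategies that are present, and negative inputs to absent ones.

A \emph{chain with $m$ units} is a list of affine functions $\Lambda_1,\dots,\Lambda_{m+1}$. From a number $s$ it computes
\begin{equation}
\begin{split}
v_j&=\Lambda_j(s,R_1,\dots,R_{j-1}),\qquad R_j=\sigma(v_j),\\
T(s)&=\Lambda_{m+1}(s,R_1,\dots,R_m),
\end{split}
\label{eq:chain}
\end{equation}
with $j=1,\dots,m$. We say that the chain has $d$ \emph{branches} if a bounded open interval $J$ contains $d$ disjoint open intervals on each of which all the inputs are admissible, $T'\ne0$, and $T$ maps the interval onto $J$. A branch is \emph{positive} if all the inputs are positive on it.

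By the same affine change of $s$ and $T$ we can take for $J$ any bounded open interval. If we then feed the output of one chain into another, the numbers of units add, while the numbers of branches, and of positive branches, multiply. The identity is a chain with no units and one positive branch. We can also append to any chain an idle unit, with a constant input in $(0,v_*)$.

\subsection{From a chain to a game}
\label{sec:game}

\emph{If a chain with $m=n-3$ units has $d$ branches, then $S_n(\psi)\ge d$. If these branches are positive, then $I_n(\psi)\ge d$.}

We take $J=(1,5)$. Besides the strategies $1,\dots,m$, the game has a slow strategy $0$, a reference strategy $\mathrm r$, and a buffer $\mathrm b$. With a small parameter $\eta>0$ we set $s=x_0/\eta$, and we define recursively the following affine functions of $(x_1,\dots,x_m,s)$:
\begin{equation}
\begin{split}
\hat R_j&=\epsilon^{-1}\big[x_j-\Lambda_j(s,\hat R_1,\dots,\hat R_{j-1})\big],\\
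\hat\Lambda&=\Lambda_{m+1}(s,\hat R_1,\dots,\hat R_m)-3.
\end{split}
\label{eq:Rhat}
\end{equation}
We choose $\bar u\in(0,1/n)$ with $\psi''(\bar u)\ne0$. For a second small parameter $\delta>0$, let $\chi$ be the affine function that agrees with $\psi$ at $\bar u\pm\delta$. The payoffs are
\begin{equation}
\begin{split}
(\mathsf A\x)_j&=-\hat R_j\qquad(1\le j\le m),\\
(\mathsf A\x)_0&=0,\qquad (\mathsf A\x)_{\rm r}=-\chi(x_{\rm r}),\\
(\mathsf A\x)_{\rm b}&=\eta^{-1}\big(x_{\rm r}-\bar u-\delta\hat\Lambda\big).
\end{split}
\label{eq:payoffs}
\end{equation}

This game has three time scales. On the fastest one the buffer imposes $x_{\rm r}=\bar u+\delta\hat\Lambda$. On the intermediate one the strategies $1,\dots,m$ relax to $x_j=u(v_j)$, where $\hat\Lambda=T(s)-3$. On the slowest one $\dot s$ is proportional to $s[1-(T(s)-3)^2]$, which has one stable zero on each branch. In Appendix~\ref{app:game} we prove that each of these zeros gives a sink if we first take $\delta$ small and then $\eta$ small.

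\subsection{One unit}
\label{sec:one}

For $v>0$, Eq.~\eqref{eq:sigma} gives $\sigma''=\psi''/(1-\epsilon\psi')^3$. By analyticity there is $\beta\in(0,v_*)$ such that $\sigma''$ does not vanish on $(0,\beta)$. The function
\begin{equation}
D(s)=\sigma(s)-s\,\sigma(\beta)/\beta
\end{equation}
vanishes at $0$ and $\beta$, and it has exactly one critical point between them, with value $D_*\ne0$. Hence $T=\beta D/D_*$ is a chain with one unit and two positive branches in $J=(0,\beta)$. Composing $n-3$ copies, we obtain
\begin{equation}
I_n(\psi)\ge2^{n-3}
\label{eq:low2}
\end{equation}
for every nonlinear analytic self-term.

The Allee term is concave, so that $D_*>0$, and extinction provides a third branch. For $s<0$ we have $D(s)=-s\,u(\beta)/(\epsilon\beta)$, which takes the value $D_*$ at a point $s=-\alpha<0$. The function
\begin{equation}
T(s)=-\alpha+(\alpha+\beta)D(s)/D_*
\end{equation}
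decreases, increases, and decreases again on $J=(-\alpha,\beta)$, and it covers $J$ each time. Composing $n-3$ copies gives $S_n(\varphi)\ge3^{n-3}$. Together with Sec.~\ref{sec:upper}, this proves Eqs.~\eqref{eq:mainI} and \eqref{eq:mainS}.

\section{Other mate-finding laws}
\label{sec:other}

\subsection{Conics}
\label{sec:conic}

A line meets the graph of a strictly concave function at most twice, so one might expect the order $2^n$ for every concave self-term. This expectation fails for all such terms except the conics. \emph{For $\psi$ analytic on $[0,1]$, exactly one of the following alternatives holds, for all $n\ge3$:}
\begin{enumerate}
\item[(i)] \emph{$\psi$ is affine, and $I_n(\psi)=1$;}
\item[(ii)] \emph{$\psi$ is nonlinear, its graph lies on a conic, and $2^{n-3}\le I_n(\psi)\le2^n$;}
\item[(iii)] \emph{the graph lies on no line or conic, and}
\begin{equation}
I_n(\psi)\ge5^{\lfloor(n-3)/2\rfloor}.
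\label{eq:five}
\end{equation}
\end{enumerate}

Case (i) is the linear replicator equation, and case (ii) follows from Eq.~\eqref{eq:low2} and Sec.~\ref{sec:upper}. In case (iii) we use the units in pairs. A chain with two units can compare the graph of $\sigma$ with any affine image of itself. Two distinct irreducible conics have at most four common points. An analytic curve that is not a conic, however, has a point where it meets a reflected copy of itself with multiplicity exactly five, and where a small affine deformation splits this contact into five crossings. In Appendix~\ref{app:five} we obtain in this way a chain with two units and five positive branches. We compose $\lfloor(n-3)/2\rfloor$ copies, add an idle unit if $n$ is even, and apply Sec.~\ref{sec:game}.

The exponential growth rate of $I_n$ therefore cannot lie strictly between $1$ and $2$, or strictly between $2$ and $\sqrt5$. For example, the other classical mate-finding probability, $1-e^{-u/a}$~\cite{Dennis1989}, gives the concave self-term $(1-u)(1-e^{-u/a})$, which is not algebraic. With $17$ strategies it allows at least $5^7=78125$ interior sinks, whereas no game with the term $\varphi$ has more than $2^{16}=65536$.

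\subsection{Variable search rates}
\label{sec:search}

Both laws belong to a family discussed by Dennis~\cite{Dennis1989}. If the encounters are Poissonian and the search rate $\lambda$ varies among the individuals with probability density $\omega$, the mating probability and the self-term are
\begin{equation}
P(u)=1-\int_0^\infty\! e^{-\lambda u}\omega(\lambda)\,\dd\lambda,\qquad
\psi_\omega=(1-u)P.
\label{eq:mix}
\end{equation}
The exponential density $\omega_a=ae^{-a\lambda}$ gives $P=u/(u+a)$ and $\psi_\omega=\varphi$. For any density, $\psi_\omega$ is analytic for $u>0$, and $\psi_\omega'''=(1-u)P'''-3P''>0$ on $(0,1)$. By Sec.~\ref{sec:sym}, two strategies have at most one interior sink, whatever the distribution of the search rates.

No bound of this kind exists for three strategies. \emph{For every $M$, every $\varepsilon_0\in(0,1)$, and all sufficiently small $a$, there is a probability density $\omega$ such that}
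\begin{equation}
|\omega/\omega_a-1|\le\varepsilon_0\qquad\text{\emph{and}}\qquad I_3(\psi_\omega)\ge M.
\label{eq:unb}
\end{equation}
In contrast, $I_3\le4$ for $\omega=\omega_a$. The origin of this sensitivity is the scaling symmetry of the hyperbola, which makes $\varphi(u)-2\varphi(2u+a)$ an affine function. On the segment $x_2=2x_1+a$, with $\bm\ell=(1,-2,1)$, the nonlinear parts of the first two self-terms cancel in Eq.~\eqref{eq:HW}, and the third one is negligible for small $a$. The deviation of $\omega$ from $\omega_a$ then determines the reduced dynamics (Appendix~\ref{app:search}).

\section{Discussion}

We have found that one concave Allee term, the same for all the strategies, allows pairwise games to have of order $2^n$ stable states of full coexistence and of order $3^n$ stable states in total, and no more. The two-strategy classification of Ref.~\cite{Kuperman2026} is the first case of the upper bounds. Its conclusion that stable coexistence is unique extends to all symmetric games, but not to general games with three strategies. The rarity advantage described in that work comes from the type-specific crowding. The multistability found here comes from mate limitation, and it persists when the crowding is fully shared at a density below the carrying capacity.

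These are statements about the most favorable payoff matrix. Our games have large payoffs and widely separated time scales, and we have not estimated the basins of their sinks. The results do not describe typical games, bounded payoffs, or a free total density, and they do not count stable equilibria with eigenvalues on the imaginary axis. They do show that the upper bounds depend on the exact form of the mate-finding law. No argument based only on the hump shape of $\varphi$, or on the signs of its derivatives, can give them for $n\ge3$.

Some quantities remain undetermined. The two sides of Eq.~\eqref{eq:mainI} differ by a factor of $4$, and for three strategies we only know that $2\le I_3(\varphi)\le4$. We also do not know whether $\sqrt5$ is the smallest growth rate beyond the conics.

\appendix

\section{Number of equilibria}
\label{app:count}

We use B\'ezout's theorem in the following form~\cite{Fulton1998}: the number of isolated common zeros of $r$ homogeneous polynomials in complex projective $r$-space is at most the product of their degrees.

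\emph{Interior equilibria.} Let $y_i=x_i+a$. By Eq.~\eqref{eq:hyp}, $f_i=(\mathsf B\mathbf y)_i-k/y_i$ for a suitable matrix $\mathsf B$. This formula extends $\mathbf h$ to the open simplex $\Omega=\{\mathbf y:y_i>0,\ \sum_iy_i=1+na\}$. Each nondegenerate zero of $\mathbf h$ in $\Omega$ gives a simple solution, with $y_0=1$, of
\begin{equation}
y_i\big[(\mathsf B\mathbf y)_i-\lambda\big]=ky_0^2,\qquad \sum_{i=1}^ny_i=(1+na)\,y_0.
\end{equation}
These are $n$ quadrics and one hyperplane in the projective space with coordinates $(y_0:\mathbf y:\lambda)$. The point $(0:\mathbf 0:1)$ is another solution. It is simple, because the linear parts of the equations there, $-y_i$ and $\sum_iy_i-(1+na)y_0$, are independent. Hence $\mathbf h$ has at most $2^n-1$ nondegenerate zeros in $\Omega$.

\emph{Interior sinks.} We add a small constant $r_i$ to the $i$th row of $\mathsf A$. The sinks persist, and by Sard's theorem all the zeros of $\mathbf h$ in $\Omega$ are nondegenerate for almost every $\mathbf r$. Let $N_\pm$ be the numbers of zeros with $\pm\det D\mathbf h>0$.

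As $\mathbf y$ approaches the boundary of $\Omega$, one of the terms $k/y_i$ diverges while the term with the largest $y_i$ stays bounded. Thus $|\mathbf h|\to\infty$, uniformly along the homotopy that shrinks $\mathsf B$ to zero. For $\mathsf B=0$ the only zero is the barycenter, where $D\mathbf h$ is a positive multiple of the identity. The invariance of the Brouwer degree gives $N_+-N_-=1$. Since $N_++N_-\le2^n-1$, we obtain $N_+\le2^{n-1}$ and $N_-\le2^{n-1}-1$. At a sink the sign of $\det D\mathbf h$ is $(-1)^{n-1}$, which proves the bound.

\emph{All sinks.} For almost every $\mathbf r$, each equilibrium is nondegenerate within its own face. The invasion exponents are also nonzero for almost every $\mathbf r$, because $r_j$ shifts the exponent of an absent strategy $j$ without moving the equilibrium. All the equilibria are then nondegenerate, and their number is at most
\begin{equation}
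\sum_{j=1}^n\binom nj(2^j-1)=3^n-2^n.
\end{equation}
An equilibrium is saturated if $f_i\le\bar f$ for all $i$. The index theorem for replicator equations~\cite[Sec.~13.4]{HofbauerSigmund1998} states that, if all the saturated equilibria are nondegenerate, the signs of $\det(-\mathsf J)$ at these points add up to $1$, where $\mathsf J$ is the Jacobian on $\mathcal T$. Every sink is saturated and has sign $+1$. A game with $S$ sinks therefore has at least $2S-1$ equilibria, and $S\le(3^n-2^n+1)/2$.

\emph{Attainment of $2^n-1$.} Let $n\ge3$ and $a<1/[n(n-2)]$, which is equivalent to $\sqrt k-a<1/n$. We take $\mathsf A=c\,\mathsf I$ with small $c>0$. Two frequencies $u<v$ have the same fitness iff $(u+a)(v+a)=k/(1-c)$. This relation defines a convex function $v(u)$, with $v(0)>1$ and a fixed point $u_*<1/n$. For $1\le j<n$, the convex function $jv(u)+(n-j)u$ goes from a value above $1$ to a value below $1$ on $[0,u_*]$, so it crosses $1$ with nonzero slope.

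Each nonempty proper subset of the strategies thus gives an interior equilibrium in which that subset has the higher frequency. The nonzero slope means that $\sum_i1/[\varphi'(x_i)+c]\ne0$, which is the condition for nondegeneracy. The barycenter is also nondegenerate, since $1/n\ne u_*$. This gives $2^n-1$ equilibria.

\emph{General conics.} Suppose that $\psi$ is nonlinear and that $Q(u,\psi(u))=0$ for a polynomial $Q(u,v)$ of degree two. If $Q$ had linear factors, one of them would vanish on the whole graph by analyticity. Hence the conic is irreducible and smooth, and the identity $Q_u+Q_v\psi'=0$ shows that $Q_v\ne0$ on the graph. An interior equilibrium, with $\lambda=\bar f$, solves
\begin{equation}
Q\big(x_i,\lambda-(\mathsf A\x)_i\big)=0,\qquad \sum_ix_i=1.
\end{equation}
At this point the differential of the $i$th equation is $Q_v\,\dd(\lambda-f_i)$. A nondegenerate equilibrium is therefore a simple solution, and there are at most $2^n$ of them.

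\section{Persistence of sinks}
\label{app:scales}

Both matrices in Eq.~\eqref{eq:red} are invertible, and so is the derivative of $(\mathbf F,\mathbf G)$. The implicit function theorem gives a common zero that depends continuously on $\mu\ge0$. As $\mu\to0$, a number $\dim\mathbf p$ of the eigenvalues of Eq.~\eqref{eq:fs} at this zero tend to those of $\mathbf F_{\mathbf p}$. For bounded $\zeta$ and small $\mu>0$, the number $\mu\zeta$ is an eigenvalue iff
\begin{equation}
\det\big[\mathbf G_{\mathbf q}-\mathbf G_{\mathbf p}(\mathbf F_{\mathbf p}-\mu\zeta\mathsf I)^{-1}\mathbf F_{\mathbf q}-\zeta\mathsf I\big]=0.
\end{equation}
By Rouch\'e's theorem, this equation has $\dim\mathbf q$ roots that tend to the eigenvalues of the reduced Jacobian. These two groups account for all the eigenvalues, and all of them have negative real parts for small $\mu>0$.

\section{Sinks of the chain game}
\label{app:game}

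For the game \eqref{eq:payoffs} we use the coordinates
\begin{equation}
\nu=x_{\rm r}/\bar u,\qquad \xi_j=x_j/\nu,\qquad \tau=s/\nu,
\end{equation}
in which $x_{\rm b}=1-\nu(\bar u+\sum_j\xi_j+\eta\tau)$. Equation~\eqref{eq:rep} becomes
\begin{equation}
\begin{split}
\dot\xi_j&=\xi_j\big[\psi(\nu\xi_j)-\hat R_j-f_{\rm r}\big],\\
\dot\tau&=\tau\big[\psi(\eta\nu\tau)-f_{\rm r}\big],\\
\eta\dot\nu&=-\nu x_{\rm b}\big[\bar u(\nu-1)-\delta\hat\Lambda\big]+O(\eta),
\end{split}
\label{eq:full}
\end{equation}
where $f_{\rm r}=(\psi-\chi)(\nu\bar u)$, and $\hat R_j$ and $\hat\Lambda$ are evaluated at $(\nu\bm\xi,\nu\tau)$. The right-hand sides are smooth up to $\eta=0$.

\emph{Reduced system.} For $(\bm\xi,\tau)$ in a bounded set, the last bracket is an affine function of $\nu$ with slope $\bar u+O(\delta)$. For small $\delta$ it vanishes at a single value $\nu=1+O(\delta)$, where $x_{\rm r}=\bar u+\delta\hat\Lambda$. The remainder formula for linear interpolation gives there
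\begin{equation}
f_{\rm r}=\delta^2(\hat\Lambda^2-1)\big[\tfrac12\psi''(\bar u)+O(\delta)\big].
\end{equation}
The reduced system at $\eta=0$ is therefore
\begin{equation}
\begin{split}
\dot\xi_j&=\xi_j\big[\psi(\xi_j)-\hat R_j(\bm\xi,\tau)+O(\delta)\big],\\
\dot\tau&=\delta^2\tau\Big\{\tfrac12\psi''(\bar u)\big[1-\hat\Lambda(\bm\xi,\tau)^2\big]+O(\delta)\Big\}.
\end{split}
\label{eq:reduced}
\end{equation}
The remainders are smooth, and their derivatives in $(\bm\xi,\tau)$ are also $O(\delta)$.

\emph{Choice of $\delta$.} Equation~\eqref{eq:reduced} has the form \eqref{eq:fs} with $\mathbf p=\bm\xi$, $\mathbf q=\tau$, and $\mu=\delta^2$. For $\tau$ in a branch, let $v_j$ be the inputs that the chain computes from $\tau$, and set $\xi_j=u(v_j)$. From Eq.~\eqref{eq:Rhat} and $u-\epsilon\sigma=v$ we obtain by induction $\hat R_j=\sigma(v_j)$, and hence $\hat\Lambda=T(\tau)-3$. This point is an equilibrium of the fast equations at $\delta=0$: the bracket vanishes if $v_j>0$, and $\xi_j=0$ if $v_j<0$.

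Since $\hat R_j$ does not depend on $\xi_{j+1},\dots,\xi_m$, the fast Jacobian is triangular. Its diagonal entries are
\begin{equation}
\xi_j\big[\psi'(\xi_j)-1/\epsilon\big]\ \ (v_j>0),\qquad v_j/\epsilon\ \ (v_j<0),
\end{equation}
and they are all negative. Along these equilibria the slow function is $\frac12\psi''(\bar u)\,\tau[1-(T-3)^2]$. On each branch it vanishes at the two points where $T=2$ and $T=4$, with derivative $-\psi''(\bar u)\,\tau(T-3)T'$. Since $\tau>0$ and $T'$ has a constant sign on the branch, exactly one of the two derivatives is negative. By Sec.~\ref{sec:scales}, Eq.~\eqref{eq:reduced} has $d$ distinct sinks for small $\delta$. At their limits we have $x_{\rm b}>1-(n-2)/n>0$. We fix $\delta$ so small that $x_{\rm b}$, $\nu$, and the slope $\bar u+O(\delta)$ are positive at all of them.

\emph{Choice of $\eta$.} After a rescaling of time, Eq.~\eqref{eq:full} has the form \eqref{eq:fs} with $\mathbf p=\nu$, $\mathbf q=(\bm\xi,\tau)$, and $\mu=\eta$. The fast derivative is $-\nu x_{\rm b}[\bar u+O(\delta)]<0$, and the reduced system is Eq.~\eqref{eq:reduced}. A second application of Sec.~\ref{sec:scales} gives $d$ distinct sinks for small $\eta$.

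It remains to check that they lie in the simplex. By continuity, $x_0$, $x_{\rm r}$, $x_{\rm b}$, and the $x_j$ with $v_j>0$ are positive. If $v_j<0$, the bracket in the equation for $\xi_j$ stays close to $v_j/\epsilon\ne0$, so that $\xi_j=0$ exactly. The sinks thus belong to $\Delta^{n-1}$, and those that come from positive branches are interior.

\section{Five branches from two units}
\label{app:five}

\emph{Choice of the point.} For $v>0$ the graph of $\sigma$ is the image of an arc of the graph of $\psi$ under the linear map $(u,R)\mapsto(u-\epsilon R,R)$. In case (iii) of Sec.~\ref{sec:conic}, analyticity implies that no arc of it lies on a conic.

On the interval $(0,\beta)$ of Sec.~\ref{sec:one} we set $w=|\sigma''|^{-2/3}$. Suppose that $w$ were a polynomial of degree at most two, with discriminant $\Delta$. If $\Delta\ne0$, the identity $(\sqrt w)''=-\frac14\Delta\,w^{-3/2}$ shows that $\sigma$ is a multiple of $\sqrt w$ plus an affine function. If $\Delta=0$, then $\sigma''$ is a constant or a multiple of $(v-v')^{-3}$ for some $v'$. In each case the graph would lie on a conic. Hence $w'''\not\equiv0$, and there is $v_0\in(0,\beta)$ where both $w''$ and $w'''$ are nonzero.

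\emph{Normal form.} In the $(v,R)$ plane we introduce
\begin{equation}
z=v-v_0,\qquad Y=\frac{2\,[R-\sigma(v_0)-\sigma'(v_0)z]}{\sigma''(v_0)}.
\end{equation}
The graph reads $Y=z^2+c_3z^3+c_4z^4+c_5z^5+O(z^6)$. With $X=z+\frac12c_3Y$ it becomes
\begin{equation}
Y=\Gamma(X)=X^2+k_4X^4+k_5X^5+O(X^6),
\end{equation}
where $k_4=c_4-\frac54c_3^2$ and $k_5=c_5-3c_3c_4+2c_3^3$. Expanding $(1+3c_3z+6c_4z^2+10c_5z^3)^{-2/3}$ gives
\begin{equation}
\frac{w(v_0+z)}{w(v_0)}=1-2c_3z-4k_4z^2-\frac{20}3k_5z^3+O(z^4),
\end{equation}
so that $k_4\ne0$ and $k_5\ne0$. The functions $R-\sigma(v)$ and $Y-\Gamma(X)$ define the same smooth curve. Near the origin we therefore have $R-\sigma(v)=U(X,Y)[Y-\Gamma(X)]$, with $U$ analytic and $U_0=U(0,0)=\frac12\sigma''(v_0)\ne0$.

\emph{Deformed reflection.} For $\mathbf b=(b_0,\dots,b_4)$, let $\mathcal M_{\mathbf b}$ be the affine map that sends $(X,Y)$ to
\begin{equation}
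\begin{split}
\tilde X&=-(1+b_4)X+b_3Y,\\
\tilde Y&=b_0+b_1X+(1+b_2)Y.
\end{split}
\end{equation}
Let $E_{\mathbf b}(X)$ be the value of $\tilde Y-\Gamma(\tilde X)$ at $Y=\Gamma(X)$. For $\mathbf b=\mathbf 0$ we have $E_{\mathbf 0}=\Gamma(X)-\Gamma(-X)=2k_5X^5+O(X^7)$. Up to terms of order $X^5$, the derivatives of $E_{\mathbf b}$ with respect to $b_0,\dots,b_4$ at $\mathbf b=\mathbf 0$ are
\begin{equation}
1,\quad X,\quad X^2+k_4X^4,\quad 2X^3,\quad -2X^2-4k_4X^4.
\end{equation}
They are linearly independent because $k_4\ne0$. By the inverse function theorem, for small $\gamma>0$ there is $\mathbf b=O(\gamma^2)$ such that the Taylor polynomial of degree four of $E_{\mathbf b}$ is $10k_5(\gamma^4X-\gamma^2X^3)$. The coefficient of $X^5$ tends to $2k_5$, and so
\begin{equation}
\frac{E_{\mathbf b}(\gamma s)}{k_5\gamma^5}\longrightarrow T_0(s)=2\,(s^5-5s^3+5s)
\label{eq:cheb}
\end{equation}
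in the $C^1$ norm on bounded intervals as $\gamma\to0$.

\emph{The chain.} The first input is $v_1=v_0+\gamma s$. Let $(v_2,\tilde R)$ be the image of $(v_1,R_1)$ under $\mathcal M_{\mathbf b}$, written in the original coordinates. Both components are affine functions of $(s,R_1)$. We take $v_2$ as the second input, and
\begin{equation}
T(s)=\frac{\tilde R-R_2}{U_0k_5\gamma^5}
=\frac{U(\tilde X,\tilde Y)}{U_0}\,\frac{E_{\mathbf b}(X)}{k_5\gamma^5}
\end{equation}
as the output. On $[-2,2]$ we have $X/\gamma\to s$ and $(\tilde X,\tilde Y)\to(0,0)$ in the $C^1$ norm. Hence both inputs tend to $v_0$, and $T\to T_0$ in the $C^1$ norm.

Since $T_0(2\cos\vartheta)=4\cos5\vartheta$, there are five disjoint closed intervals in $(-2,2)$ that $T_0$ maps onto $[-3,3]$ with nonzero derivative. For small $\gamma$, we have $T'\ne0$ on each of them, and the image of each contains $[-2,2]$. The chain thus has five positive branches in $J=(-2,2)$.

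\section{Distribution of search rates}
\label{app:search}

Let $N=2M+1$. For $j=1,3,\dots,2N-1$ the functions
\begin{equation}
K_j(s)=\frac1{s+1+j}-\frac1{s+1+j/2}
\end{equation}
have distinct poles, so they are linearly independent on $(1,2)$. There are then $N$ points in this interval at which a combination $K=\sum_jc_jK_j$ can take any prescribed values, and we choose values with alternating signs. We add a coefficient $c_0$ and define
\begin{equation}
\theta(\lambda)=\sum_jc_je^{-j\lambda},\qquad \hat\theta(s)=\sum_j\frac{c_j}{s+1+j},
\end{equation}
where the sums now include $j=0$. We fix $c_0$ by the condition $\hat\theta(0)=0$, and we multiply all the coefficients by a small positive number so that $|\theta|\le\varepsilon_0$ on $[0,\infty)$. We have $\hat\theta(s)-2\hat\theta(2s+1)=K(s)$, since the term $j=0$ cancels. If $K_*$ is a sufficiently small regular value of $K$, then $K_*-K$ has at least $M$ zeros with positive slope in $(1,2)$. None of these choices depends on $a$.

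The function $\omega(\lambda)=\omega_a(\lambda)[1+\theta(a\lambda)]$ is a probability density that satisfies the first condition in Eq.~\eqref{eq:unb}. It gives
\begin{equation}
P(u)=\frac u{u+a}-\hat\theta(u/a),
\end{equation}
which is analytic on $[0,1]$. For $a<1/7$ we apply Sec.~\ref{sec:segment} to
\begin{equation}
\x(s)=\big(as,\ a(2s+1),\ 1-a(3s+1)\big),\quad 1\le s\le2,
\end{equation}
with $\bm\ell=(1,-2,1)$, $d_0=1+K_*$, and $d_1=0$. On this segment
\begin{equation}
W(s)=\frac{1-2s}{s(2s+1)}-\frac{3a}{x_3}<0.
\end{equation}
As $a\to0$, the term $\psi_\omega(x_3)=a(3s+1)P(x_3)$ tends to zero together with its derivative in $s$, because $0\le P\le1$ and $0\le P'(u)\le1/u$. For the other two terms we use $\psi_\omega(as)=(1-as)[s/(s+1)-\hat\theta(s)]$. We obtain
\begin{equation}
H(s)\longrightarrow\frac{s}{s+1}-\frac{2s+1}{s+1}-K(s)+d_0=K_*-K(s)
\end{equation}
in the $C^1$ norm on $[1,2]$. For small $a$, the function $H$ therefore has at least $M$ zeros with $H'/W<0$, which proves Eq.~\eqref{eq:unb}.

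\end{document}
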